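# THE OPTIMAL ASYMPTOTIC ERROR OF INNER PRODUCT METHODS FOR BILEVEL PSEUDO-MONOTONE VARIATIONAL INEQUALITIES IN SEPARABLE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Fan and Li gave a strongly convergent algorithm for bilevel variational inequalities with a non-Lipschitz pseudo-monotone lower-level mapping $A$ and a strongly monotone Lipschitz upper-level mapping $F$. Their algorithm needs whole vectors $Ax$. Under their assumptions, in a separable Hilbert space, we determine what can be achieved when $F$ and the feasible set $C$ are known but each iteration reads only finitely many inner products $\langle Ax,y\rangle$. If $C$ is boundedly compact, strong convergence can be kept. For every other $C$, no Borel measurable method converges even weakly to the solution of every problem, although the inner products are exact and may be chosen adaptively and at random. The least worst-case asymptotic mean error is then the supremum of the Chebyshev radii of the finite sequences in $C$ satisfying $\langle Fq_i,q_j-q_i\rangle\ge0$ for $i<j$. A deterministic algorithm attains it. For the minimum-norm solution in an infinite-dimensional unit ball this error is $1/2$, and the best probability that can be guaranteed for an asymptotic error at most $r>0$ is $1/\lceil 1/(4r^2)\rceil$.

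**Key Words and Phrases:** Bilevel variational inequality problem, pseudo-monotone mapping, lower bound, randomized algorithm, Chebyshev radius, Hilbert space.

**2020 Mathematics Subject Classification:** 49J40, 47J25, 65K15, 65Y20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$. For a mapping $A:H\to H$, write $VI(C,A)$ for the set of solutions of the problem

$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{VIP}$$

A second mapping $F:H\to H$ selects among these solutions through the bilevel problem

$$\text{find } x^*\in VI(C,A) \text{ such that } \langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in VI(C,A). \tag{BVIP}$$

Many algorithms for the (BVIP), such as those of Tan, Liu and Qin [12], combine a variant of the extragradient method [7] with the hybrid steepest descent step [16]. They assume that $A$ is Lipschitz continuous. Building on Thong, Shehu and Iyiola [13], Luo, Fan and Li [8] removed this assumption with the scheme

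$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\ z_n=w_n-\langle d_n,w_n-y_n\rangle\|d_n\|^{-2}d_n,\\ x_{n+1}=z_n-\alpha_n\tau Fz_n,\end{cases}$$

where $\lambda_n$ is reduced until

$$\lambda_n\langle Aw_n-Ay_n,w_n-y_n\rangle\le\mu\|w_n-y_n\|^2. \tag{1.1}$$

They proved strong convergence when $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous, and $F$ is strongly monotone and Lipschitz continuous.

The test (1.1) compares values of $A$ through an inner product instead of the usual norm. The rest of the scheme still needs whole vectors. In finite dimensions, where the experiments of [8] take place, the distinction is immaterial. In infinite dimensions, a Galerkin or sketching implementation sees only finitely many numbers $\langle Ax,y\rangle$ per iteration. One may hope that adaptive refinement makes up for this, which leads to our question:

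**Can the (BVIP) be solved with finitely many inner products per iteration, and if not, how small can the error be made?**

Some negative results are known for linear equations. Seidman [11] showed that least-squares projection can diverge, and Kindermann [6] gives an example without weak convergence. These results concern particular discretizations. The closest general result we know is due to Ben-Artzi, Hansen, Nevanlinna and Seidel [1]: no deterministic algorithm that reads finitely many matrix entries per step converges for all invertible infinite linear systems. That statement does not cover arbitrary or random test vectors, monotone problems on a prescribed set, or the size of the unavoidable error. Neumann [10] obtained noncomputability results for fixed points, in a model where values of the mapping can be approximated in norm.

We answer the question for every pair $(C,F)$ allowed in [8], assuming that $H$ is separable and that methods are Borel measurable. Our contributions are the following.

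(1) Convergence on all problems is possible exactly when $C$ is boundedly compact. Otherwise no randomized adaptive method can guarantee weak convergence to $x^*$ with any fixed positive probability.

(2) In the latter case, the optimal worst-case asymptotic mean error is a geometric quantity $\rho(C,F)$, and a deterministic algorithm with nonadaptive queries attains it. The lower bound already holds for Lipschitz gradients of convex functions.

(3) For the minimum-norm solution in an infinite-dimensional unit ball, we find the exact trade-off between error and probability of success.

Section 2 fixes the model and collects some tools. Section 3 contains the algorithms and the matching lower bounds. Section 4 evaluates the optimal error in examples, and Section 5 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $t_+=\max\{t,0\}$. The set $C$ is *boundedly compact* if its intersection with every closed ball is compact. A finite set $Q\subset H$ lies in a unique smallest closed ball, whose center and radius $\operatorname{rad}Q$ are its *Chebyshev center* and *Chebyshev radius*.

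A mapping $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,x-y\rangle\le0$. A mapping $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

**Definition 2.1.** An *inner product method*, or simply a *method*, draws a seed $\omega$ uniformly from $[0,1]$. It then repeatedly chooses $x,y\in H$ and receives the exact number $\langle Ax,y\rangle$. After any query it may output its next iterate. The queries, the decisions to output and the iterates are everywhere defined Borel functions of $\omega$ and the earlier answers. These functions may depend on $C$ and $F$ in any way. On each problem under consideration, the method must almost surely output infinitely many iterates $x_1,x_2,\dots\in H$.

**Definition 2.2.** A *chain* is a finite sequence $q_1,\dots,q_m\in C$ such that $\langle Fq_i,q_j-q_i\rangle\ge0$ whenever $i<j$. We put

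$$\rho(C,F)=\sup\{\operatorname{rad}Q: Q\text{ is a chain}\}\in[0,\infty].$$

**Lemma 2.3.** [3, 5] *Let $K\subset H$ be nonempty, closed and convex.*

(1) *If $A$ is continuous and pseudo-monotone, then $VI(K,A)=\{x\in K:\langle Ay,x-y\rangle\le0,\ \forall y\in K\}$.*

(2) *If $A$ is continuous and $K$ is a polytope, then $VI(K,A)\ne\emptyset$.*

(3) *If $F$ is strongly monotone and Lipschitz continuous, then $VI(K,F)$ is a singleton.*

**Lemma 2.4.** [15] *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

The next two facts are standard. For the first, compare [14].

**Lemma 2.5.** *Let $G$ be a Gaussian vector in a separable Hilbert space, with covariance form $[\cdot,\cdot]$. Let $s_k=\langle G,b_k\rangle$ for $k\le N$, where $b_k$ is a Borel function of $s_1,\dots,s_{k-1}$ and $b_1,\dots,b_N$ are always orthonormal for $[\cdot,\cdot]$. Then each $(s_1,\dots,s_k)$ has a Lebesgue density bounded by $1$.*

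*Proof.* Condition on one answer at a time. By induction, given $s_1,\dots,s_{k-1}$, the vector $G$ is Gaussian and $\langle G,a\rangle$ has variance $[a,a]-\sum_{i<k}[a,b_i]^2$. Hence $s_k$ is conditionally normal with variance $1$. □

**Lemma 2.6.** *Let $\xi_i\to\xi$ in probability in $\mathbb R^k$, and suppose that all these vectors have densities bounded by $1$. Then $g(\xi_i)\to g(\xi)$ in probability for every Borel mapping $g$ into a separable metric space.*

*Proof.* Given $\kappa>0$, take an open ball $O$ with $\mathbb P(\xi\notin O)<\kappa$. By Lusin's theorem, $g$ is uniformly continuous on a compact $K\subset O$ such that $O\setminus K$ has measure less than $\kappa$. For large $i$, both $\xi_i$ and $\xi$ lie in $K$ with probability at least $1-4\kappa$. The claim follows. □

## 3. Main results

We work under the hypotheses of [8], with separability added.

**Condition 3.1.**

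(1) $C$ is a nonempty closed convex subset of the separable Hilbert space $H$.

(2) $F:H\to H$ is $\eta$-strongly monotone and $L$-Lipschitz continuous.

(3) $A:H\to H$ is pseudo-monotone and uniformly continuous on $H$ and sequentially weakly continuous on $C$, and $VI(C,A)\ne\emptyset$.

Throughout this section, $C$ and $F$ are fixed and satisfy (1) and (2). Let $\mathcal A$ be the class of mappings satisfying (3). Let $\mathcal A_0\subset\mathcal A$ consist of those that are $1$-Lipschitz gradients of convex functions. By Lemma 2.3, each $A\in\mathcal A$ gives a unique solution $x^*=x^*(A)$ of the (BVIP). The quantity we wish to determine is

$$E(C,F)=\inf_{\text{methods}}\ \sup_{A\in\mathcal A}\ \limsup_{n\to\infty}\mathbb E\|x_n-x^*(A)\|.$$

We begin with the upper bounds.

---

**Algorithm 1**

**Initialization:** Choose nonempty finite sets $Y_1\subset Y_2\subset\cdots\subset C$ whose union is dense in $C$. Set $n=1$.

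**Step 1.** Read $\langle Ay,y'-y\rangle$ for all $y,y'\in Y_n$.

**Step 2.** For $k=1,\dots,n$, let $z_{k,n}$ be the point of $VI(K_{k,n},F)$, where

$$K_{k,n}=\{x\in\operatorname{conv}Y_n:\langle Ay,x-y\rangle\le1/k,\ \forall y\in Y_k\}.$$

**Step 3.** Output the Chebyshev center $x_n$ of $\{z_{1,n},\dots,z_{n,n}\}$. Increase $n$ by one and repeat.

---

**Algorithm 2** (for boundedly compact $C$)

Fix $y_0\in C$. Run Algorithm 1 with each $Y_n$ an $n^{-3}$-net of $\{y\in C:\|y-y_0\|\le n\}$, contained in that set, but output $x_n=z_{n,n}$.

---

**Remark 3.2.** The numbers read in Step 1 determine the polytopes $K_{k,n}$. These contain $VI(\operatorname{conv}Y_n,A)$, so they are nonempty by Lemma 2.3. They depend upper semicontinuously on the answers, and $x_n$ depends continuously on them in the Hausdorff metric. Thus the rules are Borel if we output $0$ for answers that make a polytope empty. Step 2 involves no further evaluation of $A$.

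The following lemma is a standard argument in the style of Mosco [9].

**Lemma 3.3.** *Let $A\in\mathcal A$. Let $K_n\subset C$ be closed and convex, let $z_n\in VI(K_n,F)$, and suppose that $s_n\in K_n$ and $s_n\to x^*$. Then $\{z_n\}$ is bounded. If also $\limsup_n\langle Ay,z_n-y\rangle\le0$ for all $y$ in a dense subset of $C$, then $z_n\to x^*$.*

*Proof.* We have

$$\eta\|z_n-s_n\|^2\le\langle Fz_n-Fs_n,z_n-s_n\rangle\le\langle Fs_n,s_n-z_n\rangle, \tag{3.1}$$

which gives boundedness. Under the additional hypothesis, the continuity of $A$ and Lemma 2.3(1) put every weak cluster point $z$ of $\{z_n\}$ in $VI(C,A)$. Hence $\langle Fx^*,x^*-z\rangle\le0$ for every such $z$, and the right side of (3.1) has nonpositive upper limit. □

**Theorem 3.4.** *Let $A\in\mathcal A$. There are indices $k_n\le n$ such that $z_{k_n,n}\to x^*$, and Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\rho(C,F).$$

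*If $C$ is boundedly compact, then Algorithm 2 converges strongly to $x^*$.*

*Proof.* Let $s_n$ be a point of $Y_n$ nearest to $x^*$, so that $s_n\to x^*$. By Lemma 2.3(1),

$$\langle Ay,s_n-y\rangle\le\|Ay\|\,\|s_n-x^*\|,\quad\forall y\in C. \tag{3.2}$$

Thus, for each fixed $k$, we have $s_n\in K_{k,n}$ for all large $n$. For large $n$, let $k_n$ be the largest $k\le n$ with $s_n\in K_{k,n}$. Then $k_n\to\infty$, and Lemma 3.3 gives $z_{k_n,n}\to x^*$.

The sets $K_{k,n}$ decrease in $k$, so $z_{1,n},\dots,z_{n,n}$ is a chain. Therefore $\|x_n-z_{k_n,n}\|\le\rho(C,F)$ in Algorithm 1.

A uniformly continuous mapping on $H$ grows at most linearly. In Algorithm 2, the right side of (3.2) is therefore $O(n^{-2})$, uniformly in $y\in Y_n$. Hence $k_n=n$ for all large $n$. □

Algorithm 1 thus finds a chain that passes close to $x^*$, but it does not know where. We now show that no method can resolve this uncertainty unless $C$ is boundedly compact. The construction rests on the form $\|w\|^2-\langle v,w\rangle^2$. It is positive definite for $\|v\|<1$ and degenerate for $\|v\|=1$, and we use this change to switch constraints off.

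For $m\ge1$, let $X=(\ell^2)^m$. We write its elements as $v=(v_1,\dots,v_m)$, with coordinates $v_{l,i}$. Put

$$V=\{v\in X: v_l\ge0,\ \|v_l\|\le1,\ \|v_l\|_1\le3\ \text{ for all } l\},$$

$$V_j=\{v\in V:\|v_j\|<1,\ \|v_l\|=1\text{ for all }l>j\},\quad 1\le j\le m,$$

where $\|\cdot\|_1$ is the $\ell^1$ norm. We give $V$ the weak topology, in which it is compact and metrizable.

**Lemma 3.5.** *Suppose that $C$ is not boundedly compact. Let $q_1,\dots,q_m$ be a chain and let $\delta>0$. There are bounded linear operators $J_l:H\to\ell^2$ and mappings $A_v:H\to H$, $v\in X$, with the following properties.*

(1) *The number $\langle A_vx,y\rangle$ is a fixed continuous function of $x$, $y$ and the $2m$ numbers $\langle v_l,J_lx\rangle$, $\langle v_l,J_ly\rangle$.*

(2) *If $v\in V_j$, then $A_v\in\mathcal A_0$ and $\|x^*(A_v)-q_j\|\le\delta$.*

*Proof.* **Step 1.** We construct the operators by the usual selection of a basic sequence [2]. There are $c_i,c\in C$ and $\gamma>0$ such that $e_i=c_i-c\rightharpoonup0$ and $\|e_i\|\ge2\gamma$. Let $W=\operatorname{span}\{c,q_1,\dots,q_m\}$.

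Passing to a subsequence, we can arrange inductively that the component $u_i$ of $e_i$ orthogonal to $W,u_1,\dots,u_{i-1}$ satisfies $\|e_i-u_i\|\le\gamma2^{-i-1}$. In particular, $\|u_i\|\ge\gamma$. The formulas

$$Sa=\sum_ia_ie_i,\qquad J_0x=\big(\langle x,u_i\rangle/\|u_i\|^2\big)_i$$

define bounded operators $S:\ell^2\to H$ and $J_0:H\to\ell^2$, with $\|J_0\|\le1/\gamma$ and $\|J_0S-I\|\le1/2$. Hence $J=(J_0S)^{-1}J_0$ satisfies $JS=I$ and vanishes on $W$. Splitting the indices into $m$ infinite sets, we regard $S$ as an operator on $X$ and write $J=(J_1,\dots,J_m):H\to X$.

**Step 2.** We define $A_v$. Let $\sigma\in(0,1)$ and

$$\varepsilon=\sigma\big(\max_j\|c-q_j\|+\sup_i\|e_i\|\big).$$

If $a\in X$ is nonnegative and its coordinates sum to at most $\sigma$, then

$$p_j(a)=(1-\sigma)q_j+\sigma c+Sa$$

is a countable convex combination of $q_j$, $c$ and the $c_i$. So $p_j(a)\in C$. Moreover, $\|p_j(a)-q_j\|\le\varepsilon$ and $Jp_j(a)=a$.

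Put $t=\sigma/(3m)$ and

$$\lambda_l(x)=s\big(\langle Fq_l,q_l-x\rangle-\varepsilon\|Fq_l\|\big),$$

where $s>0$ is so small that every $\lambda_l$ is at most $t$ at all points within distance $\varepsilon$ of the chain. The chain inequalities give

$$\lambda_l(x)\le0\quad\text{if } l\le j\text{ and }\|x-q_j\|\le\varepsilon. \tag{3.3}$$

Define

$$f_v(x)=\sum_{l=1}^m\Big[\|J_lx\|^2-\langle v_l,J_lx\rangle^2+\big(\lambda_l(x)-\langle v_l,J_lx\rangle\big)_+^2\Big].$$

For $v\in V$ this function is nonnegative and convex, and its gradient has a Lipschitz constant $M>0$ independent of $v$. Set $A_v=M^{-1}\nabla f_v$ for all $v\in X$. Differentiation gives (1). The mapping $A_v$ is sequentially weakly continuous, since it is a bounded linear operator plus finitely many fixed vectors multiplied by positive parts of continuous affine functionals.

**Step 3.** We locate the solution. Let $v\in V_j$, let $a=t(0,\dots,0,v_{j+1},\dots,v_m)$, and let $p=p_j(a)$. For $l\le j$, the $l$th term of $f_v(p)$ vanishes by $J_lp=0$ and (3.3). For $l>j$, it vanishes because $J_lp=tv_l$, $\|v_l\|=1$ and $\lambda_l(p)\le t$. Consequently

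$$p\in VI(C,A_v)=\{x\in C:f_v(x)=0\},$$

and $A_v\in\mathcal A_0$.

Since $\|v_j\|<1$, the equality $f_v(x^*)=0$ forces $J_jx^*=0$, and then $\lambda_j(x^*)\le0$. With $\Delta=\|x^*-q_j\|$, we obtain

$$\begin{aligned}\eta\Delta^2&\le\langle Fx^*,x^*-q_j\rangle+\langle Fq_j,q_j-x^*\rangle\\&\le\langle Fx^*,p-q_j\rangle+\varepsilon\|Fq_j\|\le\varepsilon\big(2\|Fq_j\|+L\Delta\big).\end{aligned}$$

If $\sigma$ is small enough, this gives $\Delta\le\delta$ for all $j$ and all $v\in V_j$. □

Fix this family and a method. One exact inner product with a random vector can depend on every coordinate of $v$, so changes cannot simply be hidden in unread coordinates. We mask them with Gaussian noise instead. The use of Gaussian priors against randomized methods is classical; see [4, 14].

Let $G\in X$ have coordinates

$$G_{l,i}=2^{-i-1}(1+2^{-i}g_{l,i}),\quad i\ge1,$$

where the $g_{l,i}$ are independent standard normal variables, independent of the seed. Call a bounded Borel function $\psi:X\to\mathbb R$ *stable* if

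$$\mathbb E|\psi(G+h+h_i)-\psi(G+h)|\to0\quad\text{whenever }h\in X\text{ and }h_i\rightharpoonup0.$$

Bounded weakly continuous functions are stable.

**Lemma 3.6.** *Let $\phi:H\to[0,\infty)$ be bounded and Borel, and fix $n$. Let $\Lambda(v)$ be the mean of $\phi(x_n)$ when the method is run on $A_v$, counting $0$ if $x_n$ is never output. Suppose that a random vector $\mathbf v\in V$ satisfies $\mathbb E\Lambda(\mathbf v)>\theta$. Then there is a stable function $\psi\le\Lambda$ that is upper semicontinuous on $V$ and satisfies $\mathbb E\psi(\mathbf v)>\theta$.*

*Proof.* By Lemma 3.5(1), the run can be simulated from linear measurements

$$t_k=\langle v,a_k(\omega,t_1,\dots,t_{k-1})\rangle$$

with Borel mappings $a_k$ into $X$. Let $T(v,\omega)=(\omega,t_1,\dots,t_N)$ be the record of the first $N$ measurements. Let $g(T)=\phi(x_n)$ if $x_n$ has been output by then, and $g(T)=0$ otherwise.

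Take $\omega$ independent of $\mathbf v$. For large $N$, monotone convergence gives $\mathbb Eg(T(\mathbf v,\omega))>\theta$. Apply Lusin's theorem to the law of $T(\mathbf v,\omega)$. It yields a compact set $B$ of records on which $g,a_1,\dots,a_N$ are continuous and for which

$$\psi(v)=\int_0^1(1_Bg)(T(v,\omega))\,d\omega$$

satisfies $\mathbb E\psi(\mathbf v)>\theta$. Clearly $\psi\le\Lambda$.

**Step 1.** We prove upper semicontinuity. Fix $\omega$, and suppose that $v^i\rightharpoonup v$ in $V$ and $T(v^i,\omega)\in B$. Every cluster point $(\omega,t)$ of these records lies in $B$. The $a_k$ are norm continuous on $B$, so $t_k=\langle v,a_k(\omega,t_1,\dots,t_{k-1})\rangle$ for all $k\le N$. Thus $(\omega,t)=T(v,\omega)$. Since $g$ is nonnegative and continuous on $B$, the integrand is upper semicontinuous in $v$. The reverse Fatou lemma gives the same for $\psi$.

**Step 2.** We prove stability. Fix $\omega$ again. The covariance form of $G$ is positive definite, and we apply the Gram–Schmidt process to the successive vectors $a_k$ with respect to it. If a vector lies in the span already obtained, we use the first coordinate vector outside that span instead. This gives Borel rules $b_1,\dots,b_N$ as in Lemma 2.5, whose answers determine $T$ through a Borel mapping.

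Let $h_i\rightharpoonup0$. Denote the new answers for $G+h+h_i$ by $s^i_k$, and those for $G+h$ by $s_k$. We claim that $s_k^i\to s_k$ in probability. Suppose this holds for all indices below $k$. By Lemmas 2.5 and 2.6, the corresponding queries satisfy $\|b_k^i-b_k\|\to0$ in probability. Since $\{h_i\}$ is bounded and weakly null,

$$s_k^i-s_k=\langle G+h+h_i,b_k^i-b_k\rangle+\langle h_i,b_k\rangle\to0$$

in probability, which proves the claim.

Another application of Lemma 2.6 gives

$$(1_Bg)(T(G+h+h_i,\omega))\to(1_Bg)(T(G+h,\omega))$$

in probability, and hence in mean. Integration over $\omega$ completes the proof. □

The next lemma says that a method which serves each point of a chain separately must serve all of them with a single output distribution.

**Lemma 3.7.** *Suppose that $C$ is not boundedly compact. Let $q_1,\dots,q_m$ be a chain, let $\delta>0$, and let $\phi_1,\dots,\phi_m:H\to[0,\infty)$ be bounded Borel functions. Suppose that a method satisfies, for each $j$,*

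$$\limsup_{n\to\infty}\mathbb E\phi_j(x_n)\le\theta\quad\text{for all }A\in\mathcal A_0\text{ with }\|x^*(A)-q_j\|\le\delta.$$

*Then for every $\kappa>0$ there is a random vector $\xi\in H$ with $\mathbb E\phi_j(\xi)\le\theta+\kappa$ for all $j$.*

*Proof.* Use the family of Lemma 3.5, and let $\Lambda_{j,n}$ be the function $\Lambda$ of Lemma 3.6 for $\phi_j$ and $n$. Put $d(a)=(1-\|a\|^2)^{1/2}$ and

$$V^\circ=\{v\in V:\|v_l\|<1,\ \|v_l\|_1+2d(v_l)<3\ \text{ for all }l\}\subset V_m.$$

The event that $|g_{l,i}|<2^i$ for all $l,i$ has positive probability. On it, $0<G_{l,i}<2^{-i}$, so $G\in V^\circ$. We condition on this event from now on. The convergence in the definition of stability persists under this conditioning.

Let $\mathcal R$ be the set of $V^\circ$-valued random vectors $G+h(G)$, where $h$ is Borel and takes countably many values. Give $\mathcal R$ the coarsest topology in which $\mathbf v\mapsto\mathbb E\psi(\mathbf v)$ is continuous for every stable $\psi$. The rest of the proof is an argument of Baire category type in three steps.

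**Step 1.** We show that $d(\mathbf v_l)$ can be halved within any neighborhood of $\mathbf v\in\mathcal R$, without changing the other components. As Borel functions of $G$, choose a rational $\alpha$ and an integer $i_0$ such that

$$\tfrac{\sqrt3}{2}d(\mathbf v_l)<\alpha<d(\mathbf v_l),\qquad 2\alpha\mathbf v_{l,i}<d(\mathbf v_l)^2-\alpha^2\quad\text{for } i>i_0.$$

Obtain $\mathbf v^i$ by adding $\alpha$ to the coordinate $(l,i_0+i)$. Then

$$0<1-\|\mathbf v_l^i\|^2=d(\mathbf v_l)^2-\alpha^2-2\alpha\mathbf v_{l,i_0+i}<\tfrac14d(\mathbf v_l)^2.$$

It follows that $\|\mathbf v^i_l\|_1+2d(\mathbf v^i_l)<\|\mathbf v_l\|_1+2d(\mathbf v_l)$, so $\mathbf v^i\in\mathcal R$.

On each of the countably many events where $(h(G),\alpha,i_0)$ is constant, $\mathbf v^i-\mathbf v$ is a fixed weakly null sequence. Stability and dominated convergence over these events give $\mathbf v^i\to\mathbf v$ in $\mathcal R$.

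**Step 2.** Fix $j$. Let $\mathcal R_j$ consist of the elements of $\mathcal R$ whose first $j$ components agree with those of some given element. We show that every nonempty open subset $O$ of $\mathcal R_j$ contains a nonempty open subset $O'$ such that, for some $N$,

$$\mathbb E\Lambda_{j,n}(\mathbf v)\le\theta+\kappa,\quad\forall\mathbf v\in O',\ \forall n\ge N. \tag{3.4}$$

Suppose not. We construct nonempty open subsets $O=O_0\supset O_1\supset\cdots$ of $\mathcal R_j$. By repeated use of Step 1, $O_{k-1}$ contains a vector with $d(\mathbf v_l)\le2^{-k}$ for all $l>j$. Hence, for some integer $I_k$, the conditions

$$\mathbb E\min\Big\{1,\sum_{i\le I_k}\mathbf v_{l,i}^2\Big\}>1-\frac1k,\quad\forall l>j, \tag{3.5}$$

define a nonempty open subset of $O_{k-1}$. Since (3.4) fails on this subset, it contains a vector with $\mathbb E\Lambda_{j,n_k}(\mathbf v)>\theta+\kappa$ for some $n_k\ge k$. Lemma 3.6 gives a stable $\psi_k\le\Lambda_{j,n_k}$, upper semicontinuous on $V$, for which this vector satisfies

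$$\mathbb E\psi_k(\mathbf v)>\theta+\kappa. \tag{3.6}$$

Let $O_k$ be the subset of $O_{k-1}$ where (3.5) and (3.6) hold.

Choose one vector from each $O_k$. As $V$ is compact and metrizable, a subsequence of their laws converges weakly to a probability measure $\nu$ on $V$. By (3.5), $\|v_l\|=1$ holds $\nu$-almost surely for each $l>j$. All the chosen vectors have the same $j$th component, so $\|v_j\|<1$ holds $\nu$-almost surely. Thus $\nu(V_j)=1$.

By (3.6) and the portmanteau theorem, $\int\psi_k\,d\nu\ge\theta+\kappa$ for every $k$. The reverse Fatou lemma, Lemma 3.5(2) and the hypothesis now give

$$\theta+\kappa\le\limsup_{k\to\infty}\int\Lambda_{j,n_k}\,d\nu\le\int\limsup_{n\to\infty}\Lambda_{j,n}\,d\nu\le\theta,$$

a contradiction.

**Step 3.** We apply Step 2 for $j=1,\dots,m$ in turn. Start with $O^{(0)}=\mathcal R_0=\mathcal R$. Given a nonempty open subset $O^{(j-1)}$ of $\mathcal R_{j-1}$, use one of its elements to define $\mathcal R_j\subset\mathcal R_{j-1}$. Step 2, applied to $O^{(j-1)}\cap\mathcal R_j$, gives a set $O^{(j)}$ and an integer $N_j$.

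These sets are nested. So any $\mathbf v\in O^{(m)}$ satisfies (3.4) for all $j$ at the time $n=\max_jN_j$. Let $\xi$ be the $n$th iterate of the method on $A_{\mathbf v}$. It exists almost surely because $\mathbf v\in V_m$. □

**Remark 3.8.** In the setting of Lemma 3.7, let $U_1,\dots,U_m$ be pairwise disjoint Borel sets. Suppose that

$$\mathbb P(x_n\in U_j\text{ for all large }n)\ge\beta$$

whenever $A\in\mathcal A_0$ and $\|x^*(A)-q_j\|\le\delta$. Taking $\phi_j=1-1_{U_j}$ and $\theta=1-\beta$, we get $\mathbb P(\xi\in U_j)\ge\beta-\kappa$ for all $j$. Hence $\beta\le1/m$.

We can now answer the question of Section 1.

**Theorem 3.9.** *Let $C$ and $F$ satisfy Condition 3.1(1) and (2). Then*

$$E(C,F)=\begin{cases}0,&\text{if }C\text{ is boundedly compact},\\ \rho(C,F),&\text{otherwise},\end{cases}$$

*and these values are attained by Algorithms 2 and 1, respectively. In the second case, every method satisfies*

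$$\sup_{A\in\mathcal A_0}\limsup_{n\to\infty}\mathbb E\|x_n-x^*\|\ge\rho(C,F)\qquad\text{and}\qquad\inf_{A\in\mathcal A_0}\mathbb P(x_n\rightharpoonup x^*)=0. \tag{3.7}$$

*Proof.* By Theorem 3.4, only (3.7) remains.

**Step 1.** Let $e$ be the supremum in (3.7), which we may assume to be finite. Take a chain $Q=(q_1,\dots,q_m)$ and $\delta>0$. Let $P$ be the metric projection onto $\operatorname{conv}Q$. The functions $\phi_j(x)=\|Px-q_j\|$ are bounded, and $\phi_j(x)\le\|x-q_j\|$. Lemma 3.7, with $\theta=e+\delta$ and $\kappa=\delta$, gives a random vector $\xi$ such that

$$\|\mathbb EP\xi-q_j\|\le\mathbb E\|P\xi-q_j\|\le e+2\delta,\quad j=1,\dots,m.$$

Thus $\operatorname{rad}Q\le e+2\delta$. Since $Q$ and $\delta$ are arbitrary, $\rho(C,F)\le e$.

**Step 2.** Let $x_F$ be the point of $VI(C,F)$. Take $q\in C$ with $u=q-x_F\ne0$, and put $q_j=x_F+(j/m)u$ for $j=1,\dots,m$. Monotonicity gives $\langle Fq_j,u\rangle\ge\langle Fx_F,u\rangle\ge0$, so these points form a chain. The sets

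$$U_j=\{x\in H:|\langle x-q_j,u\rangle|<\|u\|^2/(2m)\}$$

are weakly open and pairwise disjoint. Each $U_j$ contains the closed ball of radius $\delta=\|u\|/(3m)$ about $q_j$. By Remark 3.8, the infimum in (3.7) is at most $1/m$. This holds for every $m$. □

The choice $Fx=x-\tilde x$, treated in [8, Algorithm 2], gives a closed formula when $\tilde x\in C$.

**Corollary 3.10.** *Suppose that $C$ is not boundedly compact. Let $x_F\in VI(C,F)$ and $R=\sup_{x\in C}\|x-x_F\|$. Then $R/2\le E(C,F)\le R$. If $Fx=x-\tilde x$ with $\tilde x\in C$, then*

$$E(C,F)=\tfrac12\sup_{x\in C}\|x-\tilde x\|.$$

*Proof.* Every pair $(x_F,q)$ with $q\in C$ is a chain, and every chain lies within distance $R$ of $x_F$. In the special case, $x_F=\tilde x$. The inequalities $\langle q_i-\tilde x,q_m-q_i\rangle\ge0$ then place each chain in the ball with diameter $[\tilde x,q_m]$. □

The constant sequence $x_n=x_F$ has error at most $R$ and makes no query. So, for such $C$, inner products improve this trivial guarantee by at most a factor of two. Randomization does not lower the mean error, but it can give a smaller error with some probability.

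**Theorem 3.11.** *Let $C$ be the closed unit ball of an infinite-dimensional separable Hilbert space, let $F=I$, and let $r>0$. Then*

$$\max_{\text{methods}}\ \inf_{A\in\mathcal A}\ \mathbb P\Big(\limsup_{n\to\infty}\|x_n-x^*\|\le r\Big)=\frac1{\lceil1/(4r^2)\rceil}.$$

*The same holds with $\mathcal A_0$ in place of $\mathcal A$.*

*Proof.* Put $m=\lceil1/(4r^2)\rceil$.

**Step 1.** We show that no method guarantees more than $1/m$ on $\mathcal A_0$. We may assume $m\ge2$, so that $2r<(m-1)^{-1/2}$. For orthonormal vectors $e_i$, the points

$$q_j=(m-1)^{-1/2}\sum_{i<j}e_i,\quad j=1,\dots,m,$$

form a chain with mutual distances at least $(m-1)^{-1/2}$. For small $\delta$, the balls of radius $r+2\delta$ about them are disjoint. Remark 3.8 applies to these balls.

**Step 2.** We construct a method that guarantees $1/m$ on $\mathcal A$. For $k<k'$, the chain inequality for the points of Algorithm 1 gives

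$$\|z_{k',n}-z_{k,n}\|^2\le\|z_{k',n}\|^2-\|z_{k,n}\|^2.$$

Let $w(t)=1_{[0,t]}\in L^2(0,1)$, so that $\|w(s)-w(t)\|^2=|s-t|$. For each $n$, the assignment $w(\|z_{k,n}\|^2)\mapsto z_{k,n}$ is therefore well defined and nonexpansive.

Draw $j$ once, uniformly from $\{1,\dots,m\}$, and put

$$\bar w=\tfrac12\Big(w\big(\tfrac{j-1}m\big)+w\big(\tfrac jm\big)\Big).$$

At iteration $n$, output the unique minimizer $x_n$ of

$$x\mapsto\max_{k\le n}\Big(\|x-z_{k,n}\|^2-\big\|\bar w-w(\|z_{k,n}\|^2)\big\|^2\Big).$$

By Lemma 2.4, the minimum is nonpositive. Since $z_{k_n,n}\to x^*$ by Theorem 3.4, we get

$$\limsup_{n\to\infty}\|x_n-x^*\|\le\big\|\bar w-w(\|x^*\|^2)\big\|.$$

With probability at least $1/m$, the number $\|x^*\|^2$ lies in $[\frac{j-1}m,\frac jm]$. In that case the right side equals $1/(2\sqrt m)\le r$. □

**Remark 3.12.** If a method may also read norms $\|Ay\|$, then strong convergence is possible for every $C$. Indeed, fix an orthonormal basis and sets $Y_n$ as in Algorithm 1. For $y\in Y_n$, read coordinates of $Ay$ until Parseval's identity certifies that the partial sum $b_{y,n}$ satisfies

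$$\|Ay-b_{y,n}\|\le\frac1{n(n+\|y\|)}.$$

The set $K_n=\{x\in C:\langle b_{y,n},x-y\rangle\le1/n,\ \forall y\in Y_n\}$ contains $x^*$ once $n\ge\|x^*\|$. Lemma 3.3, with $s_n=x^*$, shows that the point of $VI(K_n,F)$ converges strongly to $x^*$. So norms of the values of $A$ are enough to remove the obstruction in Theorem 3.9.

## 4. Examples

The following values are exact consequences of Section 3.

**Example 4.1.** Let $H=L^2(0,1)$ and $F=I$, and consider the usual set of admissible controls

$$C=\{x\in H:|x(t)|\le1\text{ almost everywhere}\}.$$

It contains the Rademacher functions, so it is not boundedly compact. Corollary 3.10 gives $E(C,I)=1/2$.

The set $C$ lies in the unit ball. For $m\ge2$, it contains the chain $1_{[0,j/(m-1)]}$, $0\le j\le m-1$, whose mutual distances are at least $(m-1)^{-1/2}$. Hence the proof of Theorem 3.11 applies to $C$ as well. Some values are listed in Table 1.

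Table 1. Best guaranteed probability of an asymptotic error at most $r$

| $r$ | $0.5$ | $0.4$ | $0.25$ | $0.1$ | $0.01$ |
|---|---|---|---|---|---|
| Probability | $1$ | $1/2$ | $1/4$ | $1/25$ | $1/2500$ |

By contrast, the set $C_N$ of $N$-Lipschitz functions in $C$ is convex and compact. Thus $E(C_N,I)=0$ for every $N$, although the union of these sets is dense in $C$.

**Example 4.2.** The optimal error depends on $F$ through more than the point $x_F$. Let $C$ be the unit ball of $\ell^2$, and let

$$Z(x_1,x_2,x_3,x_4,\dots)=(-x_2,x_1,-x_4,x_3,\dots),\qquad F=I+tZ,\quad0\le t<1.$$

Here $I-F$ is a contraction, as in [8, Algorithm 3], and $x_F=0$.

For a chain $q_1,\dots,q_m$ we have $\|q_i\|^2\le\langle q_i,F^*q_m\rangle$ for every $i$. So the chain lies in a ball of radius $\|F^*q_m\|/2\le\frac12\sqrt{1+t^2}$. Conversely, if $\|z\|=1$, then $(-tZz,z)$ is a chain whose two points are at distance $\sqrt{1+t^2}$. Theorem 3.9 gives

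$$E(C,F)=\tfrac12\sqrt{1+t^2}.$$

## 5. Conclusions

In a separable Hilbert space, the strong convergence obtained by Luo, Fan and Li can be reproduced by a Borel method with finitely many inner products per iteration if and only if the feasible set is boundedly compact. For all other feasible sets, the optimal worst-case asymptotic mean error is $\rho(C,F)$. Adaptive queries, randomization, monotonicity and Lipschitz continuity do not reduce it, whereas access to the norms $\|Ax\|$ removes it. Our algorithms are optimal in the sense of information only. They solve auxiliary problems for $F$ exactly, and we make no claim about their arithmetic cost or speed.

## References

[1] J. Ben-Artzi, A.C. Hansen, O. Nevanlinna, M. Seidel, *Can everything be computed? On the solvability complexity index and towers of algorithms*, arXiv:1508.03280 (2015).

[2] C. Bessaga, A. Pełczyński, *On bases and unconditional convergence of series in Banach spaces*, Studia Math., **17**(1958), 151-164.

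[3] R.W. Cottle, J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75**(1992), 281-295.

[4] S. Heinrich, *Lower bounds for the complexity of Monte Carlo function approximation*, J. Complexity, **8**(1992), 277-300.

[5] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[6] S. Kindermann, *Projection methods for ill-posed problems revisited*, arXiv:1507.03364 (2015).

[7] G. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, **12**(1976), 747-756.

[8] Y. Luo, J. Fan, S. Li, *A self-adaptive inertial algorithm for bilevel pseudo-monotone variational inequality problems with non-Lipschitz mappings*, Fixed Point Theory, **25**(2024), no. 1, 213-228.

[9] U. Mosco, *Convergence of convex sets and of solutions of variational inequalities*, Adv. Math., **3**(1969), 510-585.

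[10] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci., **11**(2015), no. 4, arXiv:1506.05127.

[11] T.I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl., **30**(1980), 535-547.

[12] B. Tan, L. Liu, X. Qin, *Self adaptive inertial extragradient algorithms for solving bilevel pseudomonotone variational inequality problems*, Jpn. J. Ind. Appl. Math., **38**(2021), no. 2, 519-543.

[13] D. Thong, Y. Shehu, O. Iyiola, *Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **84**(2020), no. 2, 795-823.

[14] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[15] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.

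[16] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 473-504.
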